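\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{oracle}{Oracle}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qs}{Q^{\star}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Tight Sample Complexity of\\
Target Q-learning with a Generative Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target Q-learning holds its bootstrap target fixed over long intervals.
\citet{li2022note} showed that, with a generative oracle and
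$\gamma\in(1/2,1)$, its sequential version estimates the optimal Q-function
from $\tO(|\gS||\gA|(1-\gamma)^{-4}\eps^{-2})$ samples. We give a
self-contained proof of about one page. It compares the iterates with the
deterministic function $\lambda^{-1}\log(1+\lambda\Qs)$, and it needs no
variance estimate and no Bernstein or Freedman inequality. The resulting bound
has explicit constants and holds for every discount factor, both with high
probability and in expectation. As a by-product, we obtain the same order when
state-action pairs are picked uniformly at random.
\end{abstract}

\section{Introduction}

Q-learning moves its estimate toward a target computed from that same
estimate. The DQN algorithm \citep{mnih2015} weakens this feedback by computing
targets from a copy that is refreshed only periodically. The statistical price
of doing so has been studied in the tabular case by \citet{lee2020},
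\citet{agarwal2022}, \citet{li2022note} and \citet{wille2026}. Write
$N=|\gS||\gA|$ for the number of state-action pairs and $H=1/(1-\gamma)$ for
the effective horizon. The main result of \citet[Theorem~3]{li2022note} is that
sequential target Q-learning (\textbf{SeqTQ-learning}) reaches
$\ell_\infty$-error $\eps$ with $\tO(NH^4\eps^{-2})$ samples when $\gamma>1/2$.
This is the sharp order for vanilla Q-learning \citep{li2024q}.

A contraction argument gives $H^5$, and the difficulty lies in saving one factor
of $H$. \citet{li2022note} use Freedman's inequality to obtain an error
recursion that involves the variance of the current iterate. For its solution
they refer to \citet{agarwal2022}, whose analysis follows \citet{li2024q}. That
method unrolls the error along random greedy policies, bounds the total variance
along those policies, and solves a further recursion, because the variance bound
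depends on the error itself. \citet{zurek2026} recently simplified the analysis
of the related plug-in estimator. Their argument uses Bernstein-type
inequalities and a leave-one-out construction.

In this note, we first show that none of these steps is needed. We run the
contraction argument around $U=\lambda^{-1}\log(1+\lambda\Qs)$ instead of $\Qs$.
Since $e^{\lambda U}$ is affine in $\Qs$, the Bellman equation itself bounds the
exponential moment of the sampled residual at $U$, and this bound already saves
the factor of $H$ (Lemma~\ref{lem:key}). One scalar recursion then proves the
theorem (Theorem~\ref{thm:seq}).

Second, the same proof gives a slightly stronger statement. It removes the
condition $\gamma>1/2$, contains the in-expectation bound of
\citet[Theorem~2]{li2022note}, and permits samples to be reused.

Finally, we apply Lemma~\ref{lem:key} to stochastic target Q-learning
(\textbf{StoTQ-learning}) and improve the bound $\tO(N^2H^5\eps^{-2})$ of
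\citet[Theorem~1]{li2022note} to $\tO(NH^4\eps^{-2})$ (Theorem~\ref{thm:sto}).
The main proof does not depend on this part. Table~\ref{tab:summary} collects
the bounds.

\begin{table}[t]
\centering
\caption{Sample complexity with a generative oracle, where $N=|\gS||\gA|$ and
$H=1/(1-\gamma)$.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Algorithm & Sample Complexity & Condition\\
\midrule
Q-learning \citep{wainwright2019} & $\tO(NH^5\eps^{-2})$ & none\\
Q-learning \citep{li2024q} & $\tO(NH^4\eps^{-2})$ & $\gamma\ge1/2$, $\eps\le1$\\
\midrule
SeqTQ-learning \citep[Theorem~2]{li2022note} & $\tO(NH^5\eps^{-2})$ & none\\
SeqTQ-learning \citep[Theorem~3]{li2022note} & $\tO(NH^4\eps^{-2})$ & $\gamma>1/2$\\
SeqTQ-learning (Theorem~\ref{thm:seq}) & $\tO(NH^4\eps^{-2})$ & none\\
\midrule
StoTQ-learning \citep[Theorem~1]{li2022note} & $\tO(N^2H^5\eps^{-2})$ & step-sizes $\le1$\\
StoTQ-learning (Theorem~\ref{thm:sto}) & $\tO(NH^4\eps^{-2})$ & step-sizes $\le1$\\
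\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}

Consider a Markov decision process (MDP) with finite state space $\gS$, finite
action space $\gA$, transition kernel $P$, known rewards $r(s,a)\in[0,1]$ and
discount factor $\gamma\in[0,1)$. A sample $s'\sim P(\cdot|s,a)$ defines the
empirical Bellman operator at $(s,a)$:
\[
\hT Q(s,a)=r(s,a)+\gamma\max_{a'}Q(s',a').
\]
The optimal Q-function $\Qs$ takes values in $[0,H]$ and satisfies the Bellman
equation $\E[\hT\Qs(s,a)]=\Qs(s,a)$ \citep{puterman1994}.

For a function $f$ on $\gS\times\gA$, let $\max f$ denote its largest entry.
The difference $\max_{a'}Q(s',a')-\max_{a'}U(s',a')$ lies between the smallest
and largest entries of $Q-U$. Hence, for any $Q$, $U$ and any real $\lambda$ of
either sign,
\begin{equation}\label{eq:contract}
\lambda(\hT Q-\hT U)(s,a)\le\gamma\max\big[\lambda(Q-U)\big].
\end{equation}
We also use the elementary bounds
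\begin{equation}\label{eq:log}
u-u^2\le\log(1+u)\le u\qquad\text{for }|u|\le1/2.
\end{equation}

\section{Algorithms and Main Results}

Both algorithms below access the MDP through the following oracle. Proofs are
given in Appendix~\ref{app:main}.

\begin{oracle}[Generative Oracle]
On query $(s,a)$, the oracle outputs a fresh independent draw from
$P(\cdot|s,a)$.
\end{oracle}

\subsection{Sequential Target Q-learning}

Algorithm~\ref{alg:seq} sweeps $T$ times through all state-action pairs before
it refreshes the target. With $\eta_t=1/(t+2)$, its update reads
$(t+2)Q_{k,t+1}=(t+1)Q_{k,t}+\hT_{k,t}Q_k$. Summing over $t$ gives
\begin{equation}\label{eq:closed}
(T+1)\,Q_{k+1}=Q_k+\sum_{t=0}^{T-1}\hT_{k,t}Q_k.
\end{equation}

\begin{algorithm}[t]
\caption{SeqTQ-learning \citep{li2022note}}
\label{alg:seq}
\begin{algorithmic}[1]
\Require loop lengths $K$ and $T$, initial table $Q_0$, step-sizes $\{\eta_t\}$.
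\For{$k=0,\dots,K-1$}
  \State $Q_{k,0}\gets Q_k$.
  \For{$t=0,\dots,T-1$}
    \State Query the oracle once at every $(s,a)$ to form the operator $\hT_{k,t}$.
    \State $Q_{k,t+1}\gets(1-\eta_t)Q_{k,t}+\eta_t\hT_{k,t}Q_k$.
  \EndFor
  \State $Q_{k+1}\gets Q_{k,T}$.
\EndFor
\State \Return $Q_K$.
\end{algorithmic}
\end{algorithm}

The residual $\hT\Qs-\Qs$ is centered, but its variance can be of order $H^2$.
The logarithm of its exponential moment at a small $\lambda$ is then of order
$\lambda^2H^2$. Bending $\Qs$ slightly reduces this to $\lambda^2H$.

\begin{lem}[Logarithmic Reference Function]\label{lem:key}
Let $0<|\lambda|\le1/(2H)$ and define $U=\lambda^{-1}\log(1+\lambda\Qs)$
entrywise. Then, for every $(s,a)$,
\[
\E\exp\big(\lambda(\hT U-U)(s,a)\big)\le\exp(\lambda^2H).
\]
\end{lem}

Replacing $\Qs$ by $U$ loses nothing, because $\lambda U\le\lambda\Qs$ by
\eqref{eq:log}. A positive $\lambda$ controls over-estimation and a negative
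$\lambda$ controls under-estimation, so one argument handles both.

\begin{thm}[Tight Sample Complexity of SeqTQ-learning]\label{thm:seq}
Let $\gamma\in[0,1)$, $\eps\in(0,H]$ and $\delta\in(0,1]$. Run
Algorithm~\ref{alg:seq} with
\[
Q_0=\mathbf 0,\qquad K\ge2H\log\frac{4H}{\eps},\qquad
T\ge\frac{16H^3}{\eps^2}\log\frac{2N}{\delta},\qquad\eta_t=\frac1{t+2}.
\]
Then $\|Q_K-\Qs\|_\infty\le\eps$ with probability at least $1-\delta$, and also
$\E\|Q_K-\Qs\|_\infty\le\eps$. With the smallest such $K$ and $T$, the number of
oracle calls is
\[
KTN=\gO\left(\frac{|\gS||\gA|}{(1-\gamma)^4\eps^2}\,
\log\frac{4}{(1-\gamma)\eps}\,\log\frac{2|\gS||\gA|}{\delta}\right).
\]
\end{thm}

\begin{rem}[Comparison with the original statements]
Taking $\delta=1$ gives Theorem~2 of \citet{li2022note}, with $T$ smaller by a
factor of $H$. The high-probability claim gives their Theorem~3, with the same
algorithm, initialization and step-sizes, and with $\log(2N/\delta)$ in place of
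$\log(KN/\delta)$.

That theorem prints $K=\gO(H\log^2H)$, omitting a dependence on $\eps$ that
cannot be avoided. Indeed, take one state, one action, $r=1$ and $\gamma>1/2$.
By \eqref{eq:closed} and \eqref{eq:log}, the error after $K'$ outer iterations is
\[
H\Big(\frac{1+\gamma T}{1+T}\Big)^{K'}\ge H\gamma^{K'}\ge He^{-2K'/H}.
\]
So every valid choice satisfies $K'\ge\frac H2\log(H/\eps)$, and our smallest
$K$ is at most $4K'+3H+1$. In particular, our $K$ is $\gO(H\log^2H)$ whenever
the printed choice is valid.
\end{rem}

\begin{rem}[Origin of the ideas]
Measuring the noise at a deterministic point and propagating it by monotonicity
is the approach of \citet{wainwright2019}, who uses the point $\Qs$ and obtains
$H^5$. Taking a logarithm so that an exponential moment becomes an ordinary
moment is familiar from mean estimation \citep{catoni2012,waudby2024}.
Lemma~\ref{lem:key} does the job of the total variance bound of
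\citet{azar2013}: the second-order term of $U$ is $-\lambda(\Qs)^2/2$, and
squared values are what telescope in bounds of that kind. For a different
algorithm, \citet{chen2026} absorb Bernstein error terms into an explicit
function built from squared value estimates. What we add is the choice of $U$
and Lemma~\ref{lem:key}, which we have not seen elsewhere.
\end{rem}

\begin{rem}[Sample reuse]
Because $U$ is deterministic, the proof uses independence only among the $T$
samples of one pair within one outer iteration. The error bounds of
Theorem~\ref{thm:seq} therefore still hold if every outer iteration replays the
samples of the first. This takes only $NT=\gO(NH^3\eps^{-2}\log(2N/\delta))$
oracle calls, which is the minimax order \citep{azar2013}.
\citet[Theorem~3]{agarwal2022} proved a bound of this type for target Q-learning
with data reuse, with extra terms that depend on the support size of $P$.
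\citet{zurek2026} prove this order for the plug-in estimator, together with a
policy guarantee that we do not address.
\end{rem}

\subsection{Stochastic Target Q-learning}

StoTQ-learning \citep{lee2020} differs from Algorithm~\ref{alg:seq} only in
Lines 4 and 5. At each inner step it picks one pair uniformly at random,
independently of the past, and it queries and updates only that pair.

\begin{thm}[Sample Complexity of StoTQ-learning]\label{thm:sto}
Let $\gamma\in[0,1)$, $\eps\in(0,H]$ and $2N\le t_0\le7N$. Run StoTQ-learning
with
\[
Q_0=\mathbf 0,\qquad K\ge2H\log\frac{12H}{\eps},\qquad
T\ge\frac{4320\,NH^3(2+\log N)^2}{\eps^2},\qquad\eta_t=\frac{2N}{t_0+t}.
\]
Then $\E\|Q_K-\Qs\|_\infty\le\eps$. With the smallest such $K$ and $T$, the
number of oracle calls is $KT=\tO(NH^4\eps^{-2})$.
\end{thm}

\begin{rem}
Since $(2+\log N)^2\le4N$, this allows the value $T=\gO(N^2H^4\eps^{-2})$ of
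\citet[Theorem~1]{li2022note}. They take $t_0=13\gamma^2N/2$, and their proof
requires $\eta_t\le1$, that is, $t_0\ge2N$. Theorem~\ref{thm:sto} covers their
step-sizes in exactly that case. When $\gamma^2<4/13$, their first step-size
exceeds one, and we use $t_0=2N$ instead.
\end{rem}

\section{Conclusion}

The tight bound for target Q-learning follows from a one-step contraction
argument once the error is measured against
$\lambda^{-1}\log(1+\lambda\Qs)$. The logarithm appears only in the analysis,
and its concavity replaces all of the variance estimates in earlier proofs.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2022)]{agarwal2022}
N.~Agarwal, S.~Chaudhuri, P.~Jain, D.~Nagaraj, and P.~Netrapalli.
Online target Q-learning with reverse experience replay: Efficiently finding the
optimal policy for linear MDPs. In \emph{ICLR}, 2022. arXiv:2110.08440.

\bibitem[Azar et~al.(2013)]{azar2013}
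M.~G. Azar, R.~Munos, and H.~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a
generative model. \emph{Machine Learning}, 91(3):325--349, 2013.

\bibitem[Catoni(2012)]{catoni2012}
O.~Catoni. Challenging the empirical mean and empirical variance: A deviation
study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48(4):1148--1185, 2012.

\bibitem[Chen et~al.(2026)]{chen2026}
Z.~Chen, C.~Lu, and Z.~Zhang. Optimal model-free sample complexity for
time-homogeneous MDPs. arXiv:2612.20059, 2026.

\bibitem[Lee and He(2020)]{lee2020}
D.~Lee and N.~He. Periodic Q-learning. In \emph{L4DC}, 2020. arXiv:2002.09795.

\bibitem[Li et~al.(2024)]{li2024q}
G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi. Is Q-learning minimax optimal? A
tight sample complexity analysis. \emph{Operations Research}, 72(1), 2024.
arXiv:2102.06548 (2021).

\bibitem[Li et~al.(2022)]{li2022note}
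Z.~Li, T.~Xu, and Y.~Yu. A note on target Q-learning for solving finite MDPs
with a generative oracle. arXiv:2203.11489, 2022.

\bibitem[Mnih et~al.(2015)]{mnih2015}
V.~Mnih et~al. Human-level control through deep reinforcement learning.
\emph{Nature}, 518:529--533, 2015.

\bibitem[Puterman(1994)]{puterman1994}
M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic
Programming}. Wiley, 1994.

\bibitem[Ville(1939)]{ville1939}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars,
1939.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright. Stochastic approximation with cone-contractive operators:
Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024}
I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by
betting. \emph{J. R. Stat. Soc. Ser. B}, 86(1):1--27, 2024.

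\bibitem[Wille et~al.(2026)]{wille2026}
B.~Wille, S.~Weissmann, T.~Aach, S.~Kassing, and L.~D\"oring. On target update
schedules in Q-learning under independent and Markovian sampling.
arXiv:2612.27450, 2026.

\bibitem[Zurek and Chen(2026)]{zurek2026}
M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample
complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

\end{thebibliography}

\appendix

\section{Proofs of Main Results}\label{app:main}

Sections~\ref{app:key} and~\ref{app:seq} form the whole proof of the main
theorem.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Write $r=r(s,a)$ and $v=\max_{a'}\Qs(s',a')\in[0,H]$. For either sign of
$\lambda$, the map $x\mapsto\lambda^{-1}\log(1+\lambda x)$ is increasing on
$[0,H]$, so it commutes with the maximum over actions. Therefore
\begin{align*}
\lambda\,\hT U(s,a)
&=\lambda r+\gamma\log(1+\lambda v)\\
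&\le\lambda^2H+(1-\gamma)\log(1+\lambda Hr)+\gamma\log(1+\lambda v)
  &&\text{(by \eqref{eq:log} with $u=\lambda Hr$)}\\
&\le\lambda^2H+\log\big(1+\lambda(r+\gamma v)\big)
  &&\text{(concavity of $\log$).}
\end{align*}
Exponentiate and take expectations. The Bellman equation gives
\[
\E[1+\lambda(r+\gamma v)]=1+\lambda\Qs(s,a)=e^{\lambda U(s,a)},
\]
and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:seq}}\label{app:seq}

Let $\theta=\eps/(4H^2)\le1/(4H)$ and $m=T\theta^2H$. The condition on $T$ says
that $2N\le\delta e^m$. Fix $\lambda\in\{\theta,-\theta\}$, take $U$ from
Lemma~\ref{lem:key}, and set
\[
D_k=\max\big[\lambda(Q_k-U)\big],\qquad
Z_k=\max\Big[\sum_{t=0}^{T-1}\lambda(\hT_{k,t}U-U)\Big].
\]
At each pair the $T$ summands are independent, since $U$ is deterministic.
Bounding a maximum of $N$ exponentials by their sum, we get
$\E e^{Z_k}\le Ne^m$ from Lemma~\ref{lem:key}.

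Subtract $(T+1)U$ from \eqref{eq:closed}, multiply by $\lambda$, and apply
\eqref{eq:contract} to each term $\hT_{k,t}Q_k-\hT_{k,t}U$. This gives
$(T+1)D_{k+1}\le(1+\gamma T)D_k+Z_k$, that is,
\[
D_{k+1}\le\rho D_k+(1-\rho)\frac HT Z_k,\qquad
\rho=1-\frac{T}{(T+1)H}\le1-\frac1{2H}.
\]
By \eqref{eq:log}, we have $\lambda U\le\lambda\Qs$ and
$D_0=\max[-\log(1+\lambda\Qs)]\le2\theta H$. The condition on $K$ gives
$\rho^K\le\eps/(4H)$. Iterating the recursion,
\begin{equation}\label{eq:unrolled}
\max\big[\lambda(Q_K-\Qs)\big]\le D_K\le\frac{\theta\eps}{2}+\frac HT W_\lambda,
\qquad W_\lambda=\sum_{k=0}^{K-1}(1-\rho)\rho^{K-1-k}Z_k.
\end{equation}
Here $W_\lambda$ is a convex combination of $0,Z_0,\dots,Z_{K-1}$, so
$\E e^{W_\lambda}\le Ne^m$ by convexity of the exponential.

Let $W=\max\{W_\theta,W_{-\theta}\}$. Use \eqref{eq:unrolled} for both signs and
divide by $\theta$. Since $H/(T\theta)=\eps/(4m)$, we obtain
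\[
\|Q_K-\Qs\|_\infty\le\frac\eps2+\frac{\eps}{4m}W,\qquad
\E e^W\le2Ne^m\le\delta e^{2m}.
\]
Markov's inequality gives $\mathbb P(W>2m)\le\delta$, and Jensen's inequality
gives $\E W\le2m$. These prove the two claims. \qed

\subsection{Proof of Theorem~\ref{thm:sto}}\label{app:sto}

Fix an outer iteration $k$, and let $x_0,\dots,x_{T-1}$ be the pairs picked in
it. For a pair $x$, put
\begin{equation}\label{eq:weights}
\alpha_t=\eta_t\mathbb I\{x_t=x\},\qquad
\Pi_t=\prod_{j=t}^{T-1}(1-\alpha_j),\qquad
w_{-1}=\Pi_0,\qquad w_t=\alpha_t\Pi_{t+1}\quad(0\le t<T).
\end{equation}
These weights are nonnegative and sum to one, and
\[
Q_{k+1}(x)=w_{-1}Q_k(x)+\sum_{t:\,x_t=x}w_t\,\hT_{k,t}Q_k(x).
\]
Let $w^\star>0$ be the largest weight over all $x$ and all $t\ge-1$. It is
independent of $Q_k$. Put $p=2+\log N$, $\theta=\eps/(12H^2)$ and
$b=\theta^2H\le1$. By Lemma~\ref{lem:weights} below and the condition on $T$, we
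have $\E w^\star\le b/p\le1/2$.

Fix $\lambda\in\{\theta,-\theta\}$, take $U$ from Lemma~\ref{lem:key}, and set
\[
D_k=\max\big\{0,\max[\lambda(Q_k-U)]\big\},\qquad
Y(x)=\sum_{t:\,x_t=x}w_t\,\lambda(\hT_{k,t}U-U)(x).
\]
With $Y^\star=\max\{0,\max Y\}$, inequality \eqref{eq:contract} gives
\[
D_{k+1}\le\big(\gamma+(1-\gamma)w^\star\big)D_k+Y^\star.
\]
Condition on $x_0,\dots,x_{T-1}$, and denote the conditional expectation by
$\E'$. The summands of $Y(x)$ are then independent. Since
$w_t/w^\star\in[0,1]$, Jensen's inequality and Lemma~\ref{lem:key} give
\[
\E'e^{Y(x)/w^\star}\le\prod_{t\ge0}e^{bw_t/w^\star}\le e^{b/w^\star}.
\]
Thus $\E'e^{Y^\star/w^\star}\le(N+1)e^{b/w^\star}$. Jensen's inequality now
gives $\E'Y^\star\le b+pw^\star$, and so $\E Y^\star\le2b$. Therefore
$\E D_{k+1}\le(1-\frac1{2H})\E D_k+2b$. As $D_0\le2\theta H$, it follows that
\[
\theta^{-1}\E D_K\le2He^{-K/(2H)}+4\theta H^2
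\le\frac\eps6+\frac\eps3=\frac\eps2.
\]
Since $\lambda U\le\lambda\Qs$, the error $\|Q_K-\Qs\|_\infty$ is at most the
sum of $\theta^{-1}D_K$ over the two signs of $\lambda$. \qed

\section{Technical Lemmas}

The following lemma is used only for Theorem~\ref{thm:sto}.

\begin{lem}[Largest Weight under Uniform Sampling]\label{lem:weights}
Let $\eta_t=2N/(t_0+t)$ with $2N\le t_0\le7N$, and let $p=2+\log N$. The largest
weight $w^\star$ in \eqref{eq:weights}, over all pairs and all $t\ge-1$,
satisfies $\E w^\star\le30Np/T$.
\end{lem}

\begin{proof}
Fix a pair $x$ and put $c=t_0+2Np$. Since $(1-\eta_t)^p\le1/(1+p\eta_t)$,
\[
\E(1-\alpha_t)^p\le1-\frac{p\eta_t}{N(1+p\eta_t)}=1-\frac{2p}{c+t}
\le e^{-p/(c+t)}\le\Big(\frac{c+t}{c+t+1}\Big)^p.
\]
Hence $M_t=\big(\Pi_t\,(c+T)/(c+t)\big)^p$, read in the order $t=T,T-1,\dots,0$,
is a nonnegative supermartingale that starts at $1$. By the maximal inequality
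of \citet{ville1939}, such a process reaches a level $z>0$ with probability at
most $1/z$. So for any $y>0$, with probability at least $1-Ny^{-p}$, we have
$\Pi_t\le y(c+t)/T$ for all $t$ and all pairs. On this event, using
$\eta_t\le1$,
\[
w_{-1}\le\frac{y(7N+2Np)}{T},\qquad
w_t\le\frac{y\,\eta_t(t_0+t+1+2Np)}{T}\le\frac{y(2N+1+2Np)}{T}.
\]
Both bounds are at most $11yNp/(2T)$, because $p\ge2$. Integrating the tail
and using $N^{1/p}\le e$,
\[
\E w^\star\le\frac{11Np}{2T}\int_0^\infty\min\{1,Ny^{-p}\}\,dy
=\frac{11Np}{2T}\cdot\frac{p\,N^{1/p}}{p-1}
\le\frac{11e\,Np}{T}\le\frac{30Np}{T}.\qedhere
\]
\end{proof}

\end{document}
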